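# PREDICTING THE SIZE OF BRANCH AND BOUND TREES FOR ZERO-ONE KNAPSACK PROBLEMS WITH COMPARABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stability number of Oguz and Magazine bounds the work of branch and bound from above. We ask whether stable sets also bound it from below, and whether the work can be predicted. We consider trees that branch on variables and compare linear programming bounds with a given incumbent value. Let $\rho$ be the ratio of the largest item weight to the smallest. For bounded $\rho$, the size of every tree is within a polynomial factor of the number of sets containing no stable set, taken at the best multiplier. For any fixed branching order, the size can be computed within a factor $1+\varepsilon$ in time polynomial in $\rho$, $1/\varepsilon$ and the input length. This gives the size of the smallest tree within a factor $n^{O(1+\log\rho)}$. With unrestricted $\rho$, or with two constraints, even exponentially rough prediction is NP-hard.

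Keywords: Knapsack problems, branch and bound, stability, approximate counting.

## RÉSUMÉ

On étudie la taille des arbres de séparation sur les variables pour le problème du sac à dos, la valeur d'une solution étant donnée. Soit $\rho$ le rapport des poids extrêmes. Si $\rho$ est borné, les ensembles stables déterminent la taille de tout arbre à un facteur polynomial près. Pour un ordre de séparation fixé, on la calcule à un facteur $1+\varepsilon$ près, en temps polynomial en $\rho$, en $1/\varepsilon$ et en la longueur des données. Sans restriction sur $\rho$, ou avec deux contraintes, le problème est NP-difficile.

Mots clés : sac à dos; séparation et évaluation; stabilité.

## 1. INTRODUCTION

Estimates of the size of a search tree go back to Knuth [11], whose estimator is unbiased but can have exponential variance. Cornuéjols, Karamanov and Li [2] and Hendel et al. [7] give empirical predictors for integer programs. Gläser and Pfetsch [4] prove that, for general zero-one programs, it is NP-hard to approximate the size of the smallest tree within $2^{(1/2-\varepsilon)n}$. They obtain similar results for particular branching rules. Dey, Dubey and Molinaro [3] bound tree size from above by counting the points whose reduced costs fit in the integrality gap. Kolpakov and Posypkin [12], [13] give bounds for knapsack trees, and show that branching in order of decreasing weight is optimal for subset sum.

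Oguz and Magazine [15] call a minimal set of variables *stable* if its reduced costs use up the gap between the upper and lower bounds. They derive a stability number $K$, bound the tree by $O(Kn^K)$, and propose using $K$ to decide whether a search should be abandoned. A small $K$ justifies going on. To justify stopping one needs a converse. We therefore ask whether stable sets determine the size of the tree, and how accurately that size can be computed in advance.

Let an incumbent value be given, and put $\rho=a_{\max}/a_{\min}$. We prove the following for arbitrary positive profits.

1. The size of **every** tree is within a factor $n^{O(\rho)}$ of the number of sets containing no stable set, at the best multiplier (Proposition 4).
2. For fixed $\rho$, the size has a fully polynomial randomized approximation scheme under **any** branching rule computable in polynomial time from the path to the node (Proposition 6).
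3. For any **fixed branching order**, there is a deterministic $(1+\varepsilon)$-approximation in time polynomial in $\rho$, $1/\varepsilon$ and the input length. A randomized version is linear in $\rho$ (Proposition 8).
4. The size of the **smallest** tree can be computed within a factor $n^{O(1+\log\rho)}$ in $O(\rho n^6)$ operations (Corollary 2).

Propositions 10 and 11 show that some restriction on the weights is necessary, and that the results fail for two constraints unless P = NP. The knapsack problem is NP-hard already for $\rho\le2$, and the trees being measured may be exponentially large. We know of no earlier approximation scheme for their size.

## 2. DEFINITION OF THE INSTABILITY COUNT FOR THE ZERO-ONE KNAPSACK PROBLEM

Consider

$$\text{(KP)}\qquad z^*=\max\{cx:\ ax\le b,\ x\in\{0,1\}^n\},$$

where the $a_j$ and $c_j$ are positive integers, $b$ is an integer with $0\le b<\sum_j a_j$, and $n\ge2$. Put $N=\{1,\dots,n\}$. Fix an ordering of $N$ by nonincreasing $c_j/a_j$, called the *ratio order*. Let $z$ be an integer below the linear programming bound, and put

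$$P=\{x\in[0,1]^n:\ ax\le b,\ cx>z\}.$$

A face of the cube is *live* if it meets $P$, and *dead* otherwise. A *tree* has the cube as its root. Each live node other than a vertex is split on one of its free variables, and dead nodes are not split. The *size* $t(T)$ is the number of live nodes of $T$. Every live vertex is a node of every tree.

If $z=z^*$, then $T$ is an ordinary proof of optimality, with exactly $2t(T)+1$ nodes. If $z<z^*$, a search that makes the same branching choices and improves its incumbent visits a subtree of $T$.

For $\lambda\ge0$ let

$$\bar c_j=c_j-\lambda a_j,\qquad z^u(\lambda)=\lambda b+\sum_j\max(\bar c_j,0).$$

**Definition**

(i) A set $J\subseteq N$ is *unstable at $\lambda$* if $\sum_{j\in J}|\bar c_j|<z^u(\lambda)-z$, that is, if it contains no stable set.

(ii) $U(\lambda)$ is the number of unstable sets, and $K(\lambda)-1$ is their largest cardinality.

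(iii) The *instability count* is $U^*=\min_\lambda U(\lambda)$. Similarly, $K^*=\min_\lambda K(\lambda)$.

The stability number of [15] uses the greedy value for $z$ and the optimal dual multiplier for $\lambda$, and omits the fractional item. The freedom to choose $\lambda$ is essential here. If all $a_j=c_j=2$, $b=3$ and $z=2$, the dual multiplier gives $U(1)=2^n$, whereas $U(3)=n+1$.

Put $L_\lambda(x)=cx-z+\lambda(b-ax)$, which is positive on $P$. Let $x^\lambda$ be the vertex with $x^\lambda_j=1$ exactly when $\bar c_j>0$. Complementing $x^\lambda$ on $J$ identifies the unstable sets with the members of

$$\Omega(\lambda)=\{x\in\{0,1\}^n:\ L_\lambda(x)>0\}.$$

The first result is essentially the bound of [3].

**Proposition 1:**

For every tree $T$ and every $\lambda\ge0$, we have $t(T)\le(n+1)U(\lambda)$.

**Proof:**

For a live node $v$, let $x(v)$ be the vertex of $v$ that agrees with $x^\lambda$ on the free variables. It maximizes $L_\lambda$ on $v$, so it belongs to $\Omega(\lambda)$. A vertex lies in at most $n+1$ nodes. •

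For the converse we compare both $U^*$ and $t(T)$ with the number $E$ of live edges of the cube. Write $U(\lambda)=U^-(\lambda)+U^+(\lambda)$, where the two terms count the members of $\Omega(\lambda)$ with $ax\le b$ and with $ax>b$.

Inequality (1) below is an expansion property of a truncated cube. With a larger polynomial factor it follows from Morris and Sinclair [14]. Our proof uses the complementary encoding of Jerrum and Sinclair [10] and the mountain climbing theorem [17]. That theorem concerns continuous piecewise linear functions $F_1,F_2$ on $[0,1]$ with a common minimum value at 0 and a common maximum value at 1. It gives continuous maps $p,q:[0,1]\to[0,1]$, each fixing 0 and 1, with $F_1\circ p=F_2\circ q$.

**Proposition 2:**

For every $\lambda\ge0$,

$$U^-(\lambda)\,U^+(\lambda)\le32\,nE\,U(\lambda).\tag{1}$$

Moreover, $U^*\le128\,nE$.

**Proof:**

Write $L=L_\lambda$, and take $x,x'\in\Omega(\lambda)$ with $ax\le b<ax'$. Divide a circle of length $n$ into half-open unit cells $1,\dots,n$. For an arc $\Gamma$ covering length $\theta_j$ of cell $j$, put

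$$w_j=x_j+\theta_j(x'_j-x_j),\qquad w'=x+x'-w.$$

Let $G$ be a continuous function on the circle with slope $\bar c_j(x'_j-x_j)-(L(x')-L(x))/n$ in cell $j$. It exists because these slopes sum to zero. By the mountain climbing theorem, two points can start at a minimum of $G$, travel on opposite sides of the circle at equal heights, and meet at a maximum.

The arc $\Gamma$ between them changes continuously from a point to the whole circle. Throughout,

$$L(w)=L(x)+\frac{|\Gamma|}{n}\bigl(L(x')-L(x)\bigr).$$

Thus $L(w)$ and $L(w')$ are convex combinations of $L(x)$ and $L(x')$, and both are positive. At some moment $aw=b$, and then $w\in P$.

Let $i,j$ be the cells containing the ends of $\Gamma$ at that moment. Both $w$ and $w'$ are integral outside $\{i,j\}$. The face through $w$ with free variables $\{i,j\}$ is live. Its linear program has an optimum with at most one fractional coordinate, so it contains a live edge $e$. The corresponding face through $w'$ contains a vertex $y\in\Omega(\lambda)$.

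Record $e$, $y$, the ordered pair $(i,j)$, and the values of $x,x'$ on $\{i,j\}$. If $i=j$, record also whether the other cells lie in $\Gamma$. These data determine $x$ and $x'$. One of $i,j$ is the free variable of $e$, so there are at most $E\cdot U(\lambda)\cdot2n\cdot16$ records. This proves (1).

For a vertex with $ax\ne b$, let $\sigma(x)=(cx-z)/(ax-b)$. If $ax>b$, the vertex belongs to $\Omega(\lambda)$ exactly when $\lambda<\sigma(x)$. If $ax<b$, it belongs exactly when $\lambda>\sigma(x)$. Hence $U^+$ is a nonincreasing, right-continuous step function that is eventually zero, and $U^-$ is nondecreasing and left-continuous. Also $U^-(0)$ is the number of live vertices, which is at most $2E/n\le E$.

Let $\lambda^\circ=\inf\{\lambda\ge0:U^-(\lambda)\ge U^+(\lambda)\}$. Applying (1) just to the right of $\lambda^\circ$ gives $U^+(\lambda^\circ)\le64nE$. If $\lambda^\circ>0$, applying it just to the left gives $U^-(\lambda^\circ)\le64nE$. If $\lambda^\circ=0$, use $U^-(0)\le E$. •

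Next we show that no tree can dispose of many live edges at once. The argument is an adversary strategy in the manner of Pudlák and Impagliazzo [16].

**Proposition 3:**

Let $v$ be a node of $T$, and let $w\in v$ satisfy $aw=b$ and be integral outside one coordinate $f$. Let $A\subseteq N\setminus\{f\}$. Suppose the variables of $A\cup\{f\}$ are free at $v$, and their weights are within an integer factor $\kappa$ of one another. Suppose also that

$$R=\{x\in[0,1]^n:\ ax=b,\ x_j=w_j\text{ for }j\notin A\cup\{f\}\}\subseteq P.$$

Then some node $v'$ at or below $v$ meets $R$ and fixes all but at most $2\kappa$ variables of $A$ at their values in $w$.

**Proof:**

Descend from $v$ through nodes meeting $R$ for as long as possible. When the branching variable belongs to $A$, prefer the child that agrees with $w$. Call the other choice a *deviation*. Let $v'$ be the last node reached. It is live.

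For any node considered, the values of $ax$ over its points that agree with $w$ outside $A\cup\{f\}$ form an interval. The node meets $R$ exactly when this interval contains $b$.

If $v'$ is not a vertex, it is split on some $i\in A\cup\{f\}$, and $b$ lies strictly between the intervals of its children. The other free variables of $A\cup\{f\}$ then have total weight less than $a_i$. So at most $\kappa$ variables of $A$ are free at $v'$.

No deviation occurs while $f$ is free, since $w$ is still in the current node. Afterwards let $D=ax-b$, where $x$ is the vertex of the current node that agrees with $w$ on the free variables. Let $\alpha$ be the largest weight in $A\cup\{f\}$. When $f$ has just been fixed, $|D|\le\alpha$.

Suppose a deviation occurs at $i$ with $w_i=1$. The interval of the child $x_i=1$ then lies above $b$. Hence the other free variables $j\in A$ with $w_j=1$ have total weight less than $D$. In particular $D>0$, so the new value $D-a_i$ is again in $[-\alpha,\alpha]$. The case $w_i=0$ is symmetric, and so $|D|\le\alpha$ throughout.

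It follows that after a deviation with $w_i=1$, at most $\kappa-1$ variables of $A$ with $w_j=1$ remain free. Whether or not such a deviation occurs, at most $\kappa$ of these variables end up free or wrongly fixed. The same holds for the variables with $w_j=0$. •

We apply this to *pivot points*: points $w\in P$ with $aw=b$ and exactly one fractional coordinate $f$. For $j\ne f$, let $g_j=1$ if $j$ precedes $f$ in the ratio order, and $g_j=0$ otherwise. Put

$$W=\{j\ne f:\ w_j\ne g_j\}.$$

The pair $(f,W)$ determines $w$. Let $Q$ be the face through $w$ with free variables $W\cup\{f\}$. For $\lambda=c_f/a_f$, the point $w$ minimizes $L_\lambda$ on $Q$. Therefore

$$Q\cap\{ax=b\}\subseteq P.\tag{2}$$

Suppose a node $v'$ meets $Q$. Let $X$ be the set of *exceptions*, the variables of $W$ that $v'$ does not fix at their values in $w$. Then

$$W=X\cup\{j\ne f:\ v'\text{ fixes }x_j=1-g_j\}.\tag{3}$$

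So $(v',f,X)$ determines $w$.

**Proposition 4:**

Every tree $T$ satisfies $E\le(n+1)^{2\lceil\rho\rceil+1}t(T)$. Consequently,

$$\frac{U^*}{128\,(n+1)^{2\lceil\rho\rceil+2}}\ \le\ t(T)\ \le\ (n+1)\,U^*.\tag{4}$$

**Proof:**

At most $n\,t(T)$ edges have a live endpoint. Any other live edge contains a pivot point, found by increasing the free coordinate until $ax=b$. By (2), Proposition 3 applies at the root with $A=W$ and $\kappa=\lceil\rho\rceil$. It gives a live node with at most $2\kappa$ exceptions. There are at most $(n+1)^{2\kappa}$ sets of at most $2\kappa$ variables, so (3) yields

$$E\le n\,t(T)+n(n+1)^{2\kappa}t(T)\le(n+1)^{2\kappa+1}t(T).$$

Propositions 1 and 2 now give (4). •

Subsets of unstable sets are unstable, so $2^{K(\lambda)-1}\le U(\lambda)\le(n+1)^{K(\lambda)-1}$. This gives the converse sought in the introduction.

**Corollary 1:**

Every tree satisfies $\ 2^{K^*-8}(n+1)^{-2\lceil\rho\rceil-2}\le t(T)\le(n+1)^{K^*}$.

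By (4), when $\rho$ is bounded, no branching rule beats another by more than a polynomial factor on any instance.

The exponent in (4) must grow linearly with $\rho$. Take two items of weight $2k$ and profit $4k$, and $n-2\ge k$ items of weight and profit 1. Let $b=3k$ and $z=z^*=5k$, so that $\rho=2k$. Branching on the heavy items first gives size 2. Branching on them last gives size at least $\binom{n-2}{k-1}$.

## 3. IMPLICATIONS FOR THE PREDICTION OF TREE SIZE

Operation counts refer to arithmetic on numbers of polynomial length. We need one counting tool, due to Gopalan et al. [5], and we prove it in the form we use.

A *diagram* has states in layers $0,\dots,n$. A state in layer $k\ge1$ has at most one arc for each value of $y_k\in\{0,1\}$, leading to layer $k-1$. For a state $q$ in layer $k$, let $X(q)\subseteq\{0,1\}^k$ consist of the labels of the paths from $q$ to layer 0. By counting paths we can compute $|X(q)|$ and sample uniformly from $X(q)$.

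**Proposition 5:**

Let a diagram with $S$ states, a rational vector $d$ and $0<\delta\le1$ be given. In $O(Sn^2/\delta)$ operations one can construct a new diagram with the following property. For any original state $q$ and any rational $\tau$, put $Y=\{y\in X(q):dy>\tau\}$. A table look-up either reports that $Y$ is empty or returns a new state $q'$ with

$$Y\subseteq X(q')\subseteq X(q),\qquad|X(q')|\le(1+\delta)|Y|.$$

**Proof:**

Let $\gamma=1+\delta/(2n)$. In layer 0, put $Z_q(\tau)=1$ for $\tau<0$ and $Z_q(\tau)=0$ otherwise. For $q$ in layer $k$ with successors $q_0,q_1$, obtain $Z_q(\tau)$ by rounding

$$Z_{q_0}(\tau)+Z_{q_1}(\tau-d_k)$$

up to a power of $\gamma$. A missing successor contributes zero, and zero is not rounded. By induction, $|Y|\le Z_q(\tau)\le\gamma^k|Y|\le(1+\delta)|Y|$. Each $Z_q$ is a nonincreasing, right-continuous step function with $O(n^2/\delta)$ steps, and is computed by merging two lists.

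Create a state $(q,\tau)$ for each nonzero step of $Z_q$, where $\tau$ is its left end, possibly $-\infty$. Its arcs lead to the nonzero steps of $Z_{q_0}$ and $Z_{q_1}$ containing $\tau$ and $\tau-d_k$, when these exist. By induction, its label set lies in $X(q)$, contains every $y\in X(q)$ with $dy>\tau$, and has at most $Z_q(\tau)$ members. A query is answered by the step containing its threshold. •

### 3.1 Implication for Arbitrary Branching Rules

Consider a rule that chooses the branching variable in deterministic polynomial time from the data and the path to the node. With fixed tie-breaking, this covers branching on the fractional variable [6], strong branching, and the smallest stability number rule of [15].

**Proposition 6:**

For such a rule and $0<\varepsilon<1$, one can estimate $t(T)$ within relative error $\varepsilon$, with probability at least $3/4$. The time is $(n+1)^{2\lceil\rho\rceil}\varepsilon^{-2}$ times a polynomial in the input length.

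**Proof:**

Apply Proposition 5, with $d=c-\lambda a$, to the diagram that has one state in each layer and both arcs at each step. It gives a set $X\supseteq\Omega(\lambda)$ with $|X|\le2U(\lambda)$, which we can count and sample. By rejection we can also sample $\Omega(\lambda)$.

We first find a good multiplier by bisection. We maintain an interval $[\lambda_1,\lambda_2]$ with

$$U^-(\lambda_1)\le96nE,\qquad U^+(\lambda_2)\le96nE.$$

Initially $\lambda_1=0$ and $\lambda_2=|z|+\sum_jc_j$. At the midpoint, estimate $U^-/U$ within $1/6$ by sampling. If the estimate is at least $1/2$, then $U^-\ge U/3$, so (1) allows the midpoint to replace $\lambda_2$. Otherwise $U^+\ge U/3$, and the midpoint replaces $\lambda_1$.

Stop when the interval is shorter than $(\sum_ja_j)^{-2}$. Polynomially many samples make all the estimates correct with probability at least $7/8$.

Every $\sigma(x)$ is a fraction with denominator at most $\sum_ja_j$, and the final interval contains at most one such fraction. If there is one, find it by continued fractions and call it $\lambda$. Otherwise take $\lambda=\lambda_1$. Then $U^-(\lambda)=U^-(\lambda_1)$ and $U^+(\lambda)=U^+(\lambda_2)$. By Proposition 4,

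$$U(\lambda)\le192\,nE\le192\,(n+1)^{2\lceil\rho\rceil+2}\,t(T).$$

Now draw $x$ uniformly from $X$ and follow it down the tree. Let $\omega(x)$ be the number of live nodes $v$ on this path with $x(v)=x$, in the notation of Proposition 1. The variable $|X|\,\omega(x)$ has mean $t(T)$ and lies between 0 and $2(n+1)U(\lambda)$. Its variance is therefore $O((n+1)^{2\lceil\rho\rceil+3})\,t(T)^2$. Averaging and Chebyshev's inequality complete the proof. •

### 3.2 Implication for Fixed Branching Orders

Suppose the variables are split in the order $1,\dots,n$. This order is arbitrary. For example, it may be the ratio order, as in Horowitz and Sahni [8]. We show that the exponential dependence on $\rho$ then disappears.

A node at level $k$ is a vector $y\in\{0,1\}^k$, with residual capacity $s=b-ay$. For $0\le l\le n-k$, let $u^l$ be the completion that takes the first $l$ free items in the ratio order. Its weight $s_l$ is called a *knot*. Let $\mu_l$ be the ratio of the $l$th free item, and put $\mu_{n-k+1}=0$. For $s\ge0$, the linear programming value of the free items is piecewise linear in $s$, with slope $\mu_{l+1}$ to the right of $s_l$.

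We group the nodes by rounded weight, as in the scaling of Ibarra and Kim [9]. Put $\eta=a_{\min}/2$ and $\tilde a_j=\lfloor na_j/\eta\rfloor$. The *class* $(k,h)$ consists of the $y\in\{0,1\}^k$ with $\tilde ay=h$. Since $h\le2\rho n^2$, the classes form a diagram with $O(\rho n^3)$ states. The residual capacities in a class lie in the interval

$$I=[\,b-\eta h/n-\eta,\ b-\eta h/n\,],$$

which contains at most one knot.

Rounding does not decide which nodes are live, since that can depend on every digit of the data. Instead we single out *firm* nodes by an exact test.

(a) Suppose $I$ contains no knot. Then either the whole class is infeasible, or liveness is one linear inequality in $y$. All live nodes of the class are called firm.

(b) Suppose $I$ contains $s_0=0$. No node of the class is firm.

(c) Suppose $I$ contains $s_l$ with $l\ge1$. Put $\mu=\mu_{l+1}$ and $\Delta=\mu_l-\mu\ge0$. The bound at $y$ exceeds $z$ by

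$$L_\mu(y,u^l)-\Delta\max(s_l-s,0).\tag{5}$$

The node is called firm if $L_\mu(y,u^l)>\Delta\eta$.

In every class, liveness is a conjunction of at most two linear inequalities. Firmness, where it can occur, is a single inequality $(c-\mu a)y>\tau$, with $\mu$ either zero or an item ratio. Proposition 5 can therefore count the firm nodes. The next result shows that they account for the whole tree, apart from paths.

**Proposition 7:**

Firm nodes are live. If a live node is not firm, then the interval of its class contains a knot $s_l$, and all its live descendants agree with $u^l$ on the newly fixed variables.

**Proof:**

The first assertion follows from (a), from (5), and from $s_l-s\le\eta$.

For the second, we are in case (b) or (c). Write $u=u^l$. Suppose some $x\in P$ extends $y$ and has $x_i=1-u_i$ for some $i>k$. Let

$$D=\sum_{j>k,\ u_j=1}a_j(1-x_j).$$

If $u_i=1$, then $D\ge2\eta$. If $u_i=0$, feasibility gives $s_l-D+2\eta\le s\le s_l+\eta$. In both cases $D\ge\eta$, and in particular $l\ge1$.

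The items taken by $u$ have ratio at least $\mu+\Delta$, and the other free items have ratio at most $\mu$. Hence

$$0<L_\mu(x)\le L_\mu(y,u)-\Delta D\le L_\mu(y,u)-\Delta\eta.$$

So $y$ is firm, a contradiction. •

**Proposition 8:**

Let $t$ be the size of the tree for a fixed branching order, and let $0<\varepsilon<1$.

(i) A number between $t/(2n+1)$ and $2t$ can be computed in $O(\rho n^6)$ operations.

(ii) After this computation, $O(n/\varepsilon^2)$ samples estimate $t$ within relative error $\varepsilon$, with probability at least $3/4$. Each sample takes time polynomial in the input length.

(iii) A number between $t$ and $(1+\varepsilon)t$ can be computed deterministically in time polynomial in $\rho$, $1/\varepsilon$ and the input length.

**Proof:**

Charge each live node to the last firm node on the path from the root to it, the node itself included. By Proposition 7, a firm node $v$ is charged only for itself and for parts of at most two paths. Its charge $\omega(v)$ thus lies between 1 and $2n+1$, and is found by following those paths. The uncharged live nodes form a single path, possibly empty, whose size $t_0$ is found directly. Then

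$$t=t_0+\sum_{v\text{ firm}}\omega(v).$$

Let $F_{kh}$ be the number of firm nodes in class $(k,h)$, and put $F=\sum F_{kh}\le t$.

Apply Proposition 5 to the diagram of classes, with $\delta=1$ and $d=c-\mu a$, for each of the at most $n+1$ values of $\mu$. In $O(\rho n^6)$ operations we obtain, for every class, a subset $X_{kh}$ that contains its firm nodes and has at most $2F_{kh}$ members. Put $M=\sum|X_{kh}|$, so that $F\le M\le2F$. The number $t_0+M$ proves (i).

For (ii), draw $v$ uniformly from the union of the $X_{kh}$. Return $t_0+M\omega(v)$, taking $\omega(v)=0$ if $v$ is not firm. The mean is $t$, and the variance is at most $(2n+1)Mt\le(4n+2)t^2$. Chebyshev's inequality applies to the average.

For (iii), call a zero-one string on a set of positions *greedy* if its ones precede its zeros in the ratio order. There are $p+1$ greedy strings on $p$ given positions. So there are $O(n^2)$ greedy nodes, and we test them directly.

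Every other node is uniquely of the form $(y,\pi)$, where $\pi$ is its shortest suffix that is not greedy. Such a suffix consists of one bit followed by a greedy string. For each level of $y$ there are therefore at most $2n^2$ possible suffixes. If $(y,\pi)$ is live, then $y$ is firm. Otherwise Proposition 7 would make $\pi$ a restriction of some $u^l$, and hence greedy.

Fix the class $(k,h)$ of $y$ and the suffix $\pi$. All the nodes $(y,\pi)$ then lie in one class, so their liveness is given by at most two linear inequalities in $y$. These may be taken strict, because the weights are integers. Starting from the diagram for $X_{kh}$, apply Proposition 5 to each inequality in turn.

The resulting set contains every $y$ of the class for which $(y,\pi)$ is live. Each application admits at most $\delta|X_{kh}|$ violators of its inequality. So the set has at most $4\delta F_{kh}$ other members. Summed over classes and suffixes, the excess is at most $8n^2\delta t$. Take $\delta=\varepsilon/(8n^2)$. Each diagram results from at most three applications of Proposition 5, so the total time is polynomial as stated. •

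### 3.3 Implication for the Smallest Tree

Let $t^*$ be the minimum size over all trees, with the branching variable chosen freely at every node. Let $t_h$ be the size for a fixed order of nonincreasing weight. For subset sum, this is the order studied in [13]. We show that it remains close to the best tree for arbitrary profits.

**Proposition 9:**

$$t_h\le(n+1)^{6+5\log_2\rho}\,t^*.$$

**Proof:**

Let $T$ be a tree of size $t^*$. At most $(n+1)t^*$ nodes of the heaviest-first tree contain a live vertex. At any other live node, filling the free variables in the ratio order gives a pivot point $w$. Its set $W$ consists of fixed variables, so $a_j\ge a_f$ for all $j\in W$. A pivot point lies in at most $n$ nodes. It remains to count pivot points with this property.

Given such a point $w$, we descend $T$ in rounds. In round $i$ we apply Proposition 3 with $\kappa=2$ to data $(v_i,w^i,f_i,A_i)$. Here $w^i\in Q$ and $A_i\cup\{f_i\}\subseteq W\cup\{f\}$, so the corresponding set $R_i$ lies in $P$ by (2). The round ends at a node $v_{i+1}$ meeting $R_i$. We start at the root, with

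$$w^1=w,\qquad f_1=f,\qquad A_1=\{j\in W:a_j<2a_f\}.$$

After round $i$, consider the variables of $W$ that are free at $v_{i+1}$ and have weight at least $2a_{f_i}$. If there are none, stop. Otherwise let $f_{i+1}$ be the lightest of them, and let $A_{i+1}$ consist of the others with weight below $2a_{f_{i+1}}$.

To define $w^{i+1}$, take an extreme point of $v_{i+1}\cap R_i$. It has at most one fractional coordinate $j$, and then $a_j<2a_{f_i}\le a_{f_{i+1}}$. If there is such a coordinate, move $x_{f_{i+1}}$ away from its bound and adjust $x_j$ to keep $ax=b$, until $x_j$ is integral. The comparison of weights makes this possible. The resulting point lies in $v_{i+1}\cap Q$ and is integral outside $f_{i+1}$. It agrees with $w$ on every variable other than $f_{i+1}$ that was not used in rounds $1,\dots,i$.

The weight of $f_i$ at least doubles in each round, so there are $p\le1+\log_2\rho$ rounds. By construction, a variable of $W$ that is still free at the end was used in some round. A variable of $W$ that was never used is therefore fixed, and at its value in $w$. The exceptions comprise at most four variables from each $A_i$, and possibly $f_2,\dots,f_p$. Their number is at most $5p-1$.

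By (3), there are at most $n(n+1)^{5p-1}t^*$ such pivot points, where we now take $p=1+\lfloor\log_2\rho\rfloor$. Hence

$$t_h\le(n+1)t^*+n^2(n+1)^{5p-1}t^*\le(n+1)^{5p+1}t^*.\qquad\bullet$$

Applying Proposition 8(i) to the heaviest-first order gives the following.

**Corollary 2:**

The size of the smallest tree can be approximated within a factor $(n+1)^{7+5\log_2\rho}$ in $O(\rho n^6)$ operations.

In particular, if $\rho$ is polynomial in $n$, then $\log t^*$ can be found in polynomial time up to an additive error $O(\log^2n)$. We do not know whether $O(\log n)$ is attainable.

### 3.4 Implication of an Unrestricted Weight Ratio

The hardness found in [4] for general programs appears with one constraint once $\rho$ is unrestricted.

**Proposition 10:**

Fix $0<\delta<1/2$. For instances of KP with $z=z^*$, it is NP-hard to distinguish $t_h\le2^{\delta n}$ from $t^*\ge2^{(1-\delta)n}$. An algorithm doing so in time $\rho^{1-\varepsilon}$ times a polynomial in the input length would solve subset sum with target $B$ in time $B^{1-\varepsilon}$ times a polynomial.

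**Proof:**

Take a subset sum instance with positive integers $B\ge p_1\ge\dots\ge p_q$. Let $k=\lceil q/\delta\rceil$ and $b=4kB+2k+1$. Use an item 0 of weight $b-1$, *heavy* items of weights $4kp_i$, and $2k$ *light* items of weight 2. Profits equal weights. All weights are even, so $z=z^*=b-1$. Also $\rho=2kB+k$ and $n=q+2k+1$.

Suppose the subset sum instance has no solution. In the heaviest-first tree, the live nodes with $x_0=1$ form a path. A node with $x_0=0$ and the heavy variables fixed at $y$ can be live only if $4k\,py\le b$ and $4k\,py+4k>b-1$. These conditions force $py=B$. Thus $t_h\le2^q+n$.

Suppose instead that $py=B$. Consider the $\binom{2k}{k}$ vertices with $x_0=0$, heavy part $y$, and exactly $k$ light items. Each has weight $b-1$. A face containing two of them is live, since half of a light item can be added to one of them within that face. They therefore lie in distinct leaves of any tree, and $t^*\ge\binom{2k}{k}-1$.

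For large $q$, these estimates give the two stated bounds. •

Abboud et al. [1] show that such an algorithm for subset sum would contradict the strong exponential time hypothesis. In this conditional sense, the linear dependence on $\rho$ in Proposition 8(i) and (ii) is best possible.

## 4. GENERALIZATION TO ZERO-ONE PROGRAMS WITH SEVERAL CONSTRAINTS

With a vector of multipliers, the definition and Proposition 1 carry over unchanged. Prediction becomes hard, however, even for two constraints with almost equal coefficients.

**Proposition 11:**

Fix $0<\delta<1/5$. Consider problems with two knapsack constraints and $z=z^*$, in which all weights and profits are within a factor $1+\delta$ of one another. It is NP-hard to distinguish the case where a given fixed order has size at most $2^{\delta n}$ from the case $t^*\ge2^{n/5}$.

**Proof:**

Take $p$, $B$ and $k$ as above. Put $\beta=4kB+2k+1$, $m=2k+q$ and $H=\lceil3\beta/\delta\rceil$. Give item 0 the parameter $s_0=\beta$, the heavy items the parameters $4kp_i$, and the $2k$ light items the parameter 2. Add $m$ *null* items with parameter 0, so that $n=4k+2q+1$. Consider

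$$\text{Max }\ H\sum_jx_j-x_0$$

$$\text{s.t. }\ \sum_j(H+s_j)x_j\le Hm+\beta,\qquad\sum_j(H-s_j)x_j\le Hm-\beta.$$

The weights and profits are within the required factor. With $z=Hm-1$, the set $P$ consists of the points of the cube satisfying

$$|sx-\beta|\le H\Bigl(m-\sum_jx_j\Bigr)<1-x_0.$$

By parity, it contains no vertex. Item 0 together with $m-1$ null items attains $z$, so $z=z^*$.

Branch on item 0 and then on the heavy items. The node $x_0=1$ is dead. A node with $x_0=0$ and heavy part $y$ is dead unless $py=B$. If the subset sum instance has no solution, the size is thus at most $2^q\le2^{\delta n}$.

Suppose $py=B$, where $y$ has $g$ ones. Then $P$ contains every point with $x_0=0$ and heavy part $y$ whose light variables sum to $k+\frac12$ and whose null variables sum to $k+q-g-\frac12$. Such a point remains after any $k-1$ light or null variables are fixed.

In any tree, follow $x_0=0$ and $y$ at branchings on those variables, and follow both children at the first $k-1$ other branchings on each path. This reaches $2^{k-1}$ distinct live nodes, and $k-1\ge n/5$ for $q\ge2$. •
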